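# CHANCE CONSTRAINED SPANNING TREES IN NEARLY LINEAR TIME FOR MOST VALUES OF THE TRADE-OFF PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract** In the chance constrained spanning tree problem, the $m$ edge costs are independent normal variables, and a parameter $\lambda$ weighs the budget against the probability of meeting it. Earlier exact algorithms list all trees of a parametric problem. We avoid the listing. For every graph, all means and variances, and all $\lambda\in[\lambda_0,2\lambda_0]$ outside a fraction $m^{-2/25}$ of this interval, our algorithm finds an exact optimum with high probability in $\tilde O(m)$ time. Time is counted in a real-number model, and $\tilde O$ hides a polynomial in $\log m$ and $\log(2+\lambda_0/\sigma_{\min})$, where $\sigma_{\min}$ is the least standard deviation. A deterministic variant is exact for every $\lambda$ and takes $\tilde O(m)$ time on average over the interval. For every $\lambda$, additive error $\varepsilon\lambda$ is reached with high probability in $\tilde O(m+\varepsilon^{-5/2})$ time. The time for an exact solution at the worst $\lambda$ is not improved.

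## 1. Introduction

Ishii, Shiode and Nishida [11] asked for a spanning tree, a budget $f$ and a probability level $\alpha$ that minimize $f-\lambda\alpha$, when the edge costs are independent and normal. Their main theorem solves this problem in $O(m^2n^2)$ time on a graph with $n$ vertices and $m$ edges, by examining all minimum spanning trees of a parametric problem.

These trees are now better understood. Their number is $O(mn^{1/3})$ [5] and can be $\Omega(m\log n)$ [7]. They can be listed in $O(mn\log n)$ time [8], or in $n^{2/3}\log^{O(1)}n$ time per tree [1]; see also [2,14]. The resulting $O(mn\log n)$ is the best published bound for an exact solution that we know. However fast the listing becomes, it must pay for every tree.

For related mean-risk problems, the approximation schemes of [13,15] solve a number of deterministic problems that grows polynomially with $1/\varepsilon$. The average-case and smoothed analyses of [12,16] give polynomial bounds when whole cost vectors are perturbed.

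This paper obtains bounds that do not depend on the number of parametric trees. The graph, the means and the variances are arbitrary and are not perturbed. The model of computation and the factors hidden in $\tilde O$, which include a polynomial in $\log(2+\lambda_0/\sigma_{\min})$, are specified in Section 2.

- For all $\lambda\in[\lambda_0,2\lambda_0]$ outside a fraction $\delta$, an exact optimum is found with high probability in $\tilde O(m+\delta^{-25/2})$ time (Theorem 1). This is nearly linear for $\delta=m^{-2/25}$.
- A deterministic algorithm is exact for every $\lambda$, and its mean time over $[\lambda_0,2\lambda_0]$ is $\tilde O(m)$ (Corollary 1). For the worst $\lambda$ it only matches [8].
- For every $\lambda$, a solution within $\varepsilon\lambda$ of the optimum is found with high probability in $\tilde O(m+\varepsilon^{-5/2})$ time (Theorem 2). The power of $1/\varepsilon$ is added to $m$ instead of multiplying it.

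Section 2 reduces the problem to a nonconvex minimization in one variable. Section 3 splits it into subproblems and shows that their minima are well separated for most $\lambda$. It then estimates the costs of many minimum spanning trees without constructing them. Section 4 gives the algorithm, and Section 5 states what remains open.

## 2. Problem Formulation

Let $G$ be a connected simple graph with $n\ge2$ vertices and edges $1,\dots,m$. The costs $c_j$ are independent, and $c_j$ has distribution $N(\mu_j,\sigma_j^2)$ with $\sigma_j>0$. For a given $\lambda>0$, the problem of [11] is

$$P_0:\quad \text{Minimize } f-\lambda\alpha\quad\text{subject to }\Pr\Big\{\sum_{j\in X}c_j\le f\Big\}\ge\alpha,\quad \tfrac12\le\alpha<1,\quad X\text{ a spanning tree}.$$

We admit $\alpha=1/2$, as the algorithm of [11] does, so that the minimum is attained.

Let $F$ and $\varphi$ be the standard normal distribution function and density. Put $E(X)=\sum_{j\in X}\mu_j$ and $D(X)=(\sum_{j\in X}\sigma_j^2)^{1/2}$. For $\alpha=F(q)$, the least feasible budget is $E(X)+qD(X)$. Hence $P_0$ is equivalent to

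$$P:\quad \text{Minimize } g(X,q)=E(X)+qD(X)-\lambda F(q)\quad\text{subject to } q\ge0,\quad X\text{ a spanning tree}.$$

As observed in [11], $g$ is convex in $q\ge 0$ and is least at

$$q(X)=\Big(\max\Big\{0,\ \log\frac{\lambda^2}{2\pi D(X)^2}\Big\}\Big)^{1/2}.$$

As in [11], we count operations on real numbers. Arithmetic, comparisons, square roots, $\exp$, $\log$ and $F$ take unit time. We also allow Lambert's function (the inverse of $z\mapsto ze^z$) and uniform random choices at unit cost.

Fix $\lambda_0>0$ with $\lambda\in[\lambda_0,2\lambda_0]$, and put
$$L=\lceil\log_2(2+\lambda_0/\sigma_{\min})\rceil,\qquad \sigma_{\min}=\min_j\sigma_j .$$
The notation $\tilde O$ hides a fixed polynomial in $L$ and in the logarithms of $m$ and of the other parameters of the statement. If $\lambda_0/\sigma_{\min}$ is polynomially bounded in $m$, then $L=O(\log m)$. "With high probability" means with probability at least $1-m^{-a}$ for any prescribed constant $a$. "Measure" means Lebesgue outer measure.

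Dividing $\lambda$ and all $\mu_j,\sigma_j$ by $\lambda_0$, we may assume that $\lambda\in[1,2]$ and $\sigma_{\min}\ge2^{-L}$.

For $t\ge0$, let $C(t)$ be the cost of a minimum spanning tree under the edge costs $\mu_j+t\sigma_j^2$. Define
$$\psi(t,\lambda)=\min_{q\ge0}\Big\{\frac{q^2}{4t}-\lambda F(q)\Big\}\quad(t>0),\qquad \psi(0,\lambda)=-\frac\lambda2,\qquad H(t,\lambda)=C(t)+\psi(t,\lambda).$$
The following is a form of the parametric reduction of [11].

**Property 1.** The optimal value of $P$ equals the minimum of $H(t,\lambda)$ over $0\le t\le4^L$. If $X$ is a minimum spanning tree at any $t\ge0$, then $g(X,q(X))\le H(t,\lambda)$.

**Proof:** For $t>0$ we have $qD\le tD^2+q^2/(4t)$, with equality at $t=q/(2D)$. This gives the second claim for $t>0$. For $t=0$, use $q=0$.

Let $X^*$ be optimal and $q^*=q(X^*)$. If $q^*=0$, then $H(0,\lambda)\le g(X^*,0)$. Otherwise $t=q^*/(2D(X^*))$ satisfies $H(t,\lambda)\le g(X^*,q^*)$. Moreover
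$$q^*\le e^{(q^*)^2/2}=\frac{\lambda}{\sqrt{2\pi}\,D(X^*)}\le2^L,$$
so $t\le4^L$. □

## 3. Subproblem $P^k$ and Its Auxiliary Problem

We divide the range of $t$ into $[0,1]$ and the intervals $[2^{k-1},2^k]$. For $k=0$ put $c=1$ and $t=x$. For $k\ge1$ put $c=2^{k-1}$ and $t=c(1+x)$. With $M(x)=cC(t)$ and $p(x,\lambda)=c\psi(t,\lambda)$, the $k$-th subproblem is

$$P^k:\quad\text{Minimize } h(x,\lambda)=M(x)+p(x,\lambda)\quad\text{subject to } 0\le x\le1.$$

We omit $\lambda$ when it is fixed. Here $M(x)$ is the minimum spanning tree cost for edge costs $w_j(x)=a_j+b_jx$ with $b_j=c^2\sigma_j^2>0$. These costs do not depend on $\lambda$. We identify an edge with its line $w_j$.

Ties are broken by adding $\xi^j$ to $a_j$, where $\xi$ is a positive infinitesimal. Let $T_x$ be the resulting minimum spanning tree, and put $S(x)=\sum_{j\in T_x}b_j$. The function $M$ is concave and piecewise linear, and $S(x)$ is a supergradient of $M$ at $x$. Thus $S$ is nonincreasing and $M(y)-M(x)=\int_x^yS$.

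**Property 2.** Let $A\ge k+2$. On $[0,1]\times[1,2]$ the function $p$ is smooth, and
$$-A\le p_x\le0,\qquad 0\le p_{xx}\le A,\qquad p_{x\lambda}\le-\tfrac1{80}.\tag{3.1}$$

The calculation is in the Appendix. Nothing else about $p$ is used in this section.

**Property 3.** If $x^*\in(0,1)$ minimizes $h$, then $S(x^*)=-p_x(x^*)$, and $h(y)\le h(x^*)+A(y-x^*)^2/2$ for all $y\in[0,1]$.

**Proof:** The smooth function $\sum_{j\in T_{x^*}}w_j(y)+p(y)$ is at least $h(y)$, with equality at $x^*$. So it is least at $x^*$, and its derivative vanishes there. Its second derivative is at most $A$. □

Let $x(\lambda)$ be the smallest minimizer of $h(\cdot,\lambda)$. Integrating the last inequality of (3.1) gives, for $x\le y$ and $\lambda\le\lambda'$,
$$[h(y,\lambda)-h(x,\lambda)]-[h(y,\lambda')-h(x,\lambda')]\ \ge\ \frac{(y-x)(\lambda'-\lambda)}{80}.\tag{3.2}$$

**Property 4.** The function $x(\lambda)$ is nondecreasing. If $\lambda<\lambda'$ and both $x(\lambda)$ and $x(\lambda')$ lie in $(0,1)$, then
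$$\lambda'-\lambda\le80A\,(x(\lambda')-x(\lambda)).$$

**Proof:** Let $\lambda<\lambda'$, $x=x(\lambda)$ and $x'=x(\lambda')$. If $x'<x$, then (3.2) for the pair $x',x$ has a nonpositive left side and a positive right side. Hence $x\le x'$.

If both points are interior, Property 3 and $S(x)\ge S(x')$ give
$$0\le p_x(x',\lambda')-p_x(x,\lambda)\le A(x'-x)-(\lambda'-\lambda)/80.\qquad\square$$

Fix $\kappa\ge40A$. We call $\lambda$ *regular* for $P^k$ if $x^*=x(\lambda)$ satisfies the following conditions.

(R1) $h(y)\ge h(x^*)+(y-x^*)^2/(320\kappa)$ for all $y\in[0,1]$.

(R2) If $x^*\in\{0,1\}$, then $h(y)\ge h(x^*)+|y-x^*|/(80\kappa)$ for all $y\in[0,1]$.

(R3) If $x^*\in(0,1)$, then for every $\ell>0$ at most $\kappa m^2\ell$ pairs of lines with different slopes meet over $[x^*-\ell,x^*+\ell]$.

**Lemma 1.** The values $\lambda\in[1,2]$ that are not regular have measure at most $410A/\kappa$.

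**Proof:** We use the covering argument behind the Hardy–Littlewood maximal inequality. By Vitali's lemma [18], any family of nondegenerate intervals of bounded length has a disjoint subfamily whose total length is at least one fifth of the measure of the union.

First discard the values within $1/\kappa$ of $1$ or $2$. They have measure at most $2/\kappa$.

For (R1), consider the closed intervals on which $x(\cdot)$ increases by more than $\kappa$ times their length. Disjoint intervals of this kind have total length at most $1/\kappa$. We discard their whole union, which has measure at most $5/\kappa$. Every remaining $\lambda$ satisfies
$$|x(\lambda')-x(\lambda)|\le\kappa|\lambda'-\lambda|\quad\text{for all }\lambda'\in[1,2].$$
Let $y=x^*+d$ with $d>0$, and put $\lambda'=\lambda+d/(2\kappa)$. Then $x'=x(\lambda')\le x^*+d/2$. By (3.2) and the optimality of $x^*$ and $x'$,
$$h(y,\lambda)-h(x^*,\lambda)\ge h(y,\lambda)-h(x',\lambda)\ge\frac1{80}\cdot\frac d2\cdot\frac d{2\kappa}.$$
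For $y=x^*-d$, use $\lambda'=\lambda-d/(2\kappa)$ in the same way.

For (R2), discard those $\lambda$ with $x(\lambda)=0<x(\lambda+1/\kappa)$ or with $x(\lambda-1/\kappa)<1=x(\lambda)$. By monotonicity they have measure at most $2/\kappa$. If $x^*=0$ for a remaining $\lambda$, then $0$ is also optimal at $\lambda+1/\kappa$. If $x^*=1$, then $1$ is also optimal at $\lambda-1/\kappa$. In both cases (3.2) gives (R2).

For (R3), consider the intervals $[x-\ell,x+\ell]$ over which more than $\kappa m^2\ell$ pairs meet. There are at most $m^2/2$ pairs, so disjoint intervals of this kind have total length at most $1/\kappa$. Their whole union $B$ has measure at most $5/\kappa$. By Property 4, the values $\lambda$ with $x(\lambda)\in B\cap(0,1)$ are the image of a subset of $B$ under a map with Lipschitz constant $80A$. They have measure at most $400A/\kappa$, and we discard them.

The total is at most $(9+400A)/\kappa$. □

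The algorithm will shrink a window $[l,r]\subseteq[0,1]$ of length $\ell=r-l$. Divide the window into $N$ equal parts, and let $U$ be the set of grid points $x$ with
$$-p_x(r)\le S(x)\le-p_x(l).$$
The *test points* are the points of $U$, the ends $l$ and $r$, and the first grid point with $S(x)<-p_x(r)$, if there is one. Since $S$ is monotone, $U$ consists of consecutive grid points. All test points are found by binary search with $O(\log(2N))$ minimum spanning tree computations.

**Lemma 2.** For every minimizer $x^*$ of $P^k$ in $[l,r]$, some test point $y$ satisfies
$$|y-x^*|\le\ell/N,\qquad h(y)\le h(x^*)+A\ell^2/(2N^2).$$
If $l'$ and $r'$ are the first and last points of $U$, then
$$S(l')\le A,\qquad S(l')-S(r')\le A\ell.\tag{3.3}$$

**Proof:** If $x^*\in\{l,r\}$, take $y=x^*$. Otherwise Property 3 and the convexity of $p$ give $-p_x(r)\le S(x^*)\le-p_x(l)$. Let $y$ be the first grid point with $y\ge x^*$. Then $S(y)\le-p_x(l)$, and every earlier grid point has $S\ge-p_x(r)$. So $y$ is a test point, and Property 3 bounds $h(y)$. Finally, (3.3) follows from (3.1) and the definition of $U$. □

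Computing a tree at every point of $U$ takes $\tilde O(Nm)$ time. To avoid this product, we consider the following problem.

*Auxiliary problem:* Given an interval $[l,r]$ of length $\ell$ and $N$ points in it, estimate $M$ at all these points.

We give two solutions, one for long intervals and one for short intervals. Both use Hoeffding's inequality [9]: the mean of $s$ independent variables in $[0,R]$ deviates from its expectation by more than $a$ with probability at most $2\exp(-2sa^2/R^2)$. In both lemmas, $0<\varepsilon,\beta<1$.

The first solution builds on the estimation of a spanning tree weight by counting components, due to Chazelle, Rubinfeld and Trevisan [4]; see [3] for component counts in time independent of the degrees. The contraction of edges that cannot leave the tree is familiar from [6]. What we need beyond these works is an error proportional to the *variance of one tree*, however large the means and the other variances are.

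**Lemma 3.** With probability at least $1-\beta$, the auxiliary problem can be solved with all errors at most $\varepsilon\ell S(l)$, in $\tilde O(m+N\varepsilon^{-2})$ time.

**Proof:** Write $S_0=S(l)$, and number the edges of $T_l$ in order of nonincreasing slope. The $j$-th has slope at most $S_0/j$. Put $d=\lceil\log_2n\rceil$.

For $0\le i\le d$, define costs $w^i(x)$ as follows. The edges of $T_l$ with numbers at least $2^i$ are *frozen* at their costs at $l$. Every other edge has its cost at $x$. Let $M_i(x)$ be the minimum spanning tree cost under $w^i(x)$. Under $w^0(x)$ only edges outside $T_l$ have become dearer, so $M_0(x)=M(l)$. Also $M_d(x)=M(x)$. Hence
$$M(x)=M(l)+\sum_{i=1}^d\,(M_i(x)-M_{i-1}(x)).\tag{3.4}$$

Fix $i\ge1$. An edge frozen in $w^i$ remains the cheapest edge of its fundamental cut with respect to $T_l$, under both $w^i(x)$ and $w^{i-1}(x)$. We may therefore contract all these edges without changing $M_i-M_{i-1}$. The resulting multigraph has $\nu\le2^i$ vertices. On each of its edges,
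$$0\le w^i(x)-w^{i-1}(x)\le\ell S_0/2^{i-1}\le2\ell S_0/\nu.\tag{3.5}$$

*A formula for the tree cost.* Consider any costs on this multigraph. Let $n_u(y)$ be the number of vertices reachable from $u$ by edges of cost at most $y$. For $1\le j<\nu$, let $\theta_j(u)$ be the least $y$ with $n_u(y)>j$. The number of minimum spanning tree edges dearer than $y$ is one less than the number of components at level $y$. It therefore equals
$$\sum_u\Big(\frac1{n_u(y)}-\frac1\nu\Big)=\sum_u\ \sum_{j:\ \theta_j(u)>y}\frac1{j(j+1)}.$$
For $y$ below all costs, both sides equal $\nu-1$. Integrating upward from such a $y$ shows that the minimum spanning tree cost is
$$\sum_u\sum_{j=1}^{\nu-1}\frac{\theta_j(u)}{j(j+1)}.\tag{3.6}$$

*Sampling.* Let $\theta_j^i(u)$ and $\theta_j^{i-1}(u)$ refer to the two cost functions on this multigraph. By (3.5), their difference lies in $[0,2\ell S_0/\nu]$. For each power of two $J<\nu$, put
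$$Y_{i,J}(u)=\nu\sum_{J\le j<\min(2J,\nu)}\frac{\theta^i_j(u)-\theta^{i-1}_j(u)}{j(j+1)}.$$
Then $0\le Y_{i,J}(u)\le\ell S_0/J$. By (3.4) and (3.6), $M(x)-M(l)$ is the sum, over at most $d^2$ pairs $(i,J)$, of the expectation of $Y_{i,J}(u)$ for a uniformly random vertex $u$.

Put $\varepsilon'=\varepsilon/d^2$. We estimate each expectation within $\varepsilon'\ell S_0$. If $J\varepsilon'\ge1$, the estimate $0$ suffices. Otherwise we average $\lceil(J\varepsilon')^{-2}\log(2Nd^2/\beta)\rceil$ samples. By Hoeffding's inequality, all estimates at all $N$ points are accurate with probability at least $1-\beta$.

*Cost of a sample.* The number $\theta_j(u)$ is the largest cost among the first $j$ edges chosen by Prim's algorithm from $u$. We need fewer than $2J$ steps. So it suffices to know, for each visited vertex, its $2J$ cheapest distinct neighbours.

For each $i$, each of the two cost functions and each vertex $v$, build a balanced binary tree whose leaves are the neighbours of $v$. At each node, store the lower envelope of the lines of all edges from $v$ to the neighbours below that node. All these structures are built once, in $\tilde O(m)$ time. An envelope is evaluated at $x$ in $O(\log m)$ time.

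To report neighbours in order of cost, keep a heap of subtrees keyed by their envelope values. Remove the cheapest subtree, descend to its cheapest leaf, and insert the siblings passed on the way. This takes $O(\log^2m)$ time per neighbour.

Thus a sample costs $\tilde O(J^2)$. Each point and each pair $(i,J)$ cost $\tilde O(\varepsilon^{-2})$ in total. □

In a window of length $\ell$ the algorithm needs an error of order $\ell^2$, so Lemma 3 becomes too expensive when $\ell$ is very small. By (R3), however, few lines then cross in the window. The next lemma uses this to obtain an error proportional to the *decrease* of $S$. Its division into strips is a simple relative of the cuttings of computational geometry.

**Lemma 4.** Suppose that $I$ pairs of edges are ordered differently at $l$ and at $r$. With probability at least $1-\beta$, the auxiliary problem can be solved with all errors at most $\varepsilon\ell\,(S(l)-S(r))$, in $\tilde O(m+N+\varepsilon^{-2}(1+\sqrt I))$ time.

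**Proof:** Under our perturbation, different pairs of lines cross at different abscissae, and none crosses at a real abscissa. Two crossings are compared in constant time. A crossing exchanges two edges that are adjacent in the cost order. By Kruskal's rule, either the tree stays the same, or the edge of larger slope leaves it and the other edge enters.

*Strips.* Put $s=1+\lceil\sqrt I\rceil$. Call a line *slow* if it has at most $s$ crossings in $[l,r]$. At most $2I/s\le2s$ lines are not slow. The numbers of crossings of all lines are obtained by counting inversions in $O(m\log m)$ time.

Rank the lines by their order at $l$. For each $i\ge1$ with $6si+2s+1\le m$, choose a slow line $e_i$ with rank in $[6si+1,\,6si+2s+1]$, and call it a *boundary*. The rank of a slow line stays within $s$ of its initial value, so boundaries never cross each other.

At a given $x$, *strip* $i$ consists of the lines above $e_{i-1}$ and not above $e_i$. The first strip has no lower boundary, and the last has no upper boundary. Let $R_i$ be the set of lines that belong to strip $i$ somewhere in $[l,r]$. Such a line starts in the strip or crosses one of its boundaries. Hence
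$$|R_i|=O(s),\qquad \sum_i|R_i|=O(m).$$
A line visits exactly the strips from its strip at $l$ to its strip at $r$. So the sets $R_i$ are read off from the two sorted orders.

Let $G_i$ be the multigraph with edge set $R_i$ obtained by contracting all lines that stay in lower strips throughout. The contracted sets increase with $i$, so one union-find pass builds all $G_i$, without their isolated vertices.

By Kruskal's rule, an edge that is in strip $i$ at $x$ belongs to $T_x$ exactly when it belongs to the minimum spanning forest of $G_i$ at $x$. Let $S_i(x)$ be the total slope of these edges. Then $S=\sum_iS_i$, and one value $S_i(x)$ is computed in $\tilde O(s)$ time.

*Crossings on boundaries.* A crossing involving $e_i$ changes only $S_i$ and $S_{i+1}$. We compute all these changes exactly. Sweep the crossings of $e_i$ from left to right, maintaining the subgraph of $G_i$ formed by the lines below $e_i$. At each crossing, a constant number of edge updates and connectivity queries decides which of the two lines are in the tree before and after it.

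The deterministic structure of [10] supports edge insertions, deletions and connectivity queries in $O(\log^2m)$ amortized time each. So all sweeps together take $\tilde O(m)$ time.

Let $B_i(x)$ be the total change of $S_i$ at boundary crossings between $l$ and $x$, and put $B=\sum_iB_i$. These are known step functions with $O(m)$ steps in all. No crossing increases $S$, so $B\le0$.

*Crossings inside strips.* Every other crossing involves two lines of one strip $i$ and cannot increase $S_i$. Hence
$$\Delta_i(x)=S_i(l)+B_i(x)-S_i(x)$$
is nondecreasing, with $\Delta_i(l)=0$. We compute all $\Delta_i(r)$ in $\tilde O(m)$ time. Their sum $\Delta$ is at most $S(l)-S(r)$. Integration gives
$$M(x)=M(l)+(x-l)S(l)+\int_l^xB-\int_l^x\sum_i\Delta_i .\tag{3.7}$$
Only the last term is unknown, and it vanishes if $\Delta=0$.

If $\Delta>0$, choose $i$ with probability $\Delta_i(r)/\Delta$, and then $z$ uniformly in $(0,\Delta_i(r)]$. Put $\tau=\inf\{y:\Delta_i(y)\ge z\}$. Except at finitely many $y$, we have $\Pr\{\tau\le y\}=\sum_i\Delta_i(y)/\Delta$. So the last integral in (3.7) is the expectation of $\Delta\max(0,x-\tau)$, a variable in $[0,\ell\Delta]$.

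Bisection on $\Delta_i$ locates $\tau$ within $\varepsilon\ell/2$ in $\tilde O(s)$ time. This changes the variable by at most $\varepsilon\ell\Delta/2$. With $O(\varepsilon^{-2}\log(2N/\beta))$ samples, the sampling error is also at most $\varepsilon\ell\Delta/2$ at all $N$ points, with probability at least $1-\beta$. The same samples serve for every point, and (3.7) is evaluated by sorting and prefix sums. □

## 4. Algorithm for P

Given $0<\delta<1$, put
$$A=2L+2,\qquad \kappa=410A(2L+1)/\delta,\qquad N=\lceil2^8\sqrt{A\kappa}\,\rceil .$$
The algorithm has a deterministic version and a sampling version, which differ only in Step 2. Step 1 uses the usual chord and tangent bounds, as in sandwich algorithms [17].

**[Algorithm]**

**Step 0:** Set $k\leftarrow0$ and $[l,r]\leftarrow[0,1]$. Start with no candidate trees.

**Step 1:** For $P^k$, compute $T_l$ and $T_r$. Set $\ell\leftarrow r-l$ and $\gamma\leftarrow(M(r)-M(l))/\ell$. If
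$$\gamma+p_x(l)\ge0,\quad\text{or}\quad\gamma+p_x(r)\le0,\quad\text{or}\quad S(l)=S(r),$$
add $T_l$ and $T_r$ to the candidates and go to Step 4. Otherwise, if $\ell<1/(40A\kappa m^2)$, report failure and stop.

**Step 2:** Set $\eta\leftarrow\ell^2/(2^{17}\kappa)$ and find the test points. Compute estimates $\hat h$ of $h$ at these points. The deterministic version uses exact values. The sampling version uses exact values outside $U$, and also on $U$ if $|U|\le1$. Otherwise it treats $U$, on the interval $[l',r']$, as follows.

(a) If $\ell\ge\kappa^{-5}$, apply Lemma 3 with $\varepsilon=\eta/(A\ell)$.

(b) If $\ell<\kappa^{-5}$, count the number $I$ of pairs ordered differently at $l'$ and $r'$. If $I>\kappa m^2\ell$, report failure and stop. Otherwise apply Lemma 4 with $\varepsilon=\eta/(A\ell^2)$.

**Step 3:** Let $y_-$ and $y_+$ be the first and last test points with $\hat h\le\min\hat h+3\eta$. Replace $[l,r]$ by its intersection with $[y_--\ell/N,\ y_++\ell/N]$. If the new length exceeds $\ell/2$, report failure and stop. Otherwise return to Step 1.

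**Step 4:** If $k<2L$, set $k\leftarrow k+1$ and $[l,r]\leftarrow[0,1]$, and return to Step 1. Otherwise output $(X,q(X))$ for a candidate $X$ with least $g(X,q(X))$.

**Theorem 1.** For every graph, all means and positive variances, every $\lambda_0>0$ and every $0<\delta<1$, there is a set $\Lambda\subseteq[\lambda_0,2\lambda_0]$ of measure at most $\delta\lambda_0$ such that the following holds for each $\lambda\in[\lambda_0,2\lambda_0]$.

(i) The deterministic version takes $\tilde O(m\delta^{-1/2})$ time. It outputs an optimal solution of $P$ or reports failure, and it does not report failure if $\lambda\notin\Lambda$.

(ii) The sampling version takes $\tilde O(m+\delta^{-25/2})$ time, and with high probability its output has the same two properties.

**Proof:** (Validity) Let $\Lambda$ consist of the values that, after scaling, are not regular for at least one of $P^0,\dots,P^{2L}$. Lemma 1 and the choice of $\kappa$ give the bound on its measure.

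Every completed round at least halves the window. So there are $O(L\log(A\kappa m))$ rounds in all. In Lemmas 3 and 4, take $\beta$ to be $m^{-a}$ divided by this bound. By (3.3), with high probability every estimate in Step 2 has error at most $\eta$. We assume this from now on.

We first show that any output is optimal. Let $x^*$ be a minimizer of $P^k$ in the current window, and put $h^*=h(x^*)$. Since $A\ell^2/(2N^2)\le\eta$, Lemma 2 gives a test point $y$ with
$$|y-x^*|\le\ell/N,\qquad\hat h(y)\le h^*+2\eta .\tag{4.1}$$
All estimates are at least $h^*-\eta$. Hence $y_-\le y\le y_+$, and $x^*$ stays in the window. By induction, no minimizer is ever lost.

Now consider the tests of Step 1. On $[l,r]$, the concave function $M$ lies above its chord, and the convex function $p$ lies above its tangents. So the first test implies that $l$ is a minimizer, and the second that $r$ is one. The third implies that $T_l$ is a minimum spanning tree throughout the window. In each case, some candidate is a minimum spanning tree at a minimizer of $P^k$. The subproblems cover $0\le t\le4^L$, so the output is optimal by Property 1.

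Next let $\lambda\notin\Lambda$ and $x^*=x(\lambda)$. We show that no failure occurs. By (4.1), a test point $z$ with $\hat h(z)\le\min\hat h+3\eta$ has $h(z)\le h^*+6\eta$. Then (R1) gives
$$|z-x^*|\le\sqrt{1920\kappa\eta}<\ell/8 .$$
Since $N\ge8$, the new window has length at most $\ell/2$. So Step 3 does not fail.

Suppose that $x^*=0$. Then $l=0$, and (R2) and (3.1) give
$$\frac{\ell}{80\kappa}\le h(r)-h(l)\le(\gamma+p_x(l))\,\ell+\frac{A\ell^2}2 .$$
Thus the first test succeeds whenever $\ell\le1/(40A\kappa)$. If $x^*=1$, the same holds for the second test. A failure in Step 1 or Step 2(b) needs a smaller window, because $\kappa\ge40A$. So neither occurs.

Suppose that $0<x^*<1$. The window lies in $[x^*-\ell,x^*+\ell]$, so (R3) gives $I\le\kappa m^2\ell$ in Step 2(b). If $\ell<1/(\kappa m^2)$, no two lines with different slopes meet over the window. Then $T_l=T_r$, and the third test succeeds. So Step 1 does not fail either.

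(Complexity) There are $\tilde O(1)$ rounds. Apart from the evaluation on $U$, a round takes $\tilde O(m+N)$ time. Exact evaluation takes $\tilde O(Nm)=\tilde O(m\delta^{-1/2})$ time, which proves (i).

In Step 2(a) we have $\varepsilon\ge2^{-17}A^{-1}\kappa^{-6}$. So Lemma 3 takes
$$\tilde O(m+N\kappa^{12})=\tilde O(m+\kappa^{25/2})$$
time. In Step 2(b) we have $\varepsilon=2^{-17}/(A\kappa)$, and Lemma 4 is applied only when $\sqrt I\le m\kappa^{-2}$. It then takes $\tilde O(m+\kappa^2)$ time. Since $\kappa=\tilde O(1/\delta)$, this proves (ii). □

Taking $\delta=m^{-2/25}$ in (ii) gives the nearly linear bound stated in the abstract. The theorem also yields statements without exceptional values.

**Corollary 1.** (i) There is a deterministic algorithm that solves $P$ exactly for every $\lambda\in[\lambda_0,2\lambda_0]$. On every instance, its mean time over this interval is $\tilde O(m)$, and its worst time is $O(mn\log n)$.

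(ii) For every $\lambda$ and $0<\delta\le1/2$, one can find with high probability a value $\lambda'\in[\lambda,(1+2\delta)\lambda]$ and an exact optimum for $\lambda'$, in $\tilde O(m+\delta^{-25/2})$ time.

**Proof:** (i) Run the deterministic version with $\delta=2^{-1},2^{-2},\dots$ until it succeeds. The $j$-th run is needed for at most a fraction $2^{1-j}$ of the interval. So the mean time is
$$\tilde O(m)\sum_{j\ge1}2^{1-j}\,2^{j/2}j^{O(1)}=\tilde O(m).$$
Interleave this process with the algorithm of [8], which lists minimum spanning trees for all $t$ in $O(mn\log n)$ time and hence solves $P$ by Property 1. Stop when either finishes.

(ii) Put $\lambda_0=\lambda$, draw $\lambda'$ uniformly from the stated interval, and run the sampling version. Each draw avoids $\Lambda$ with probability at least $1/2$. So $O(\log m)$ independent trials suffice. □

If $\lambda$ may not be changed at all, a single round still gives a very accurate solution.

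**Theorem 2.** For every instance, every $\lambda>0$ and every $0<\varepsilon<1$, a feasible solution of $P_0$ within $\varepsilon\lambda$ of the optimal value can be found with high probability in $\tilde O(m+\varepsilon^{-5/2})$ time. Here the hidden factor is a polynomial in $\log(2m/\varepsilon)$ and does not depend on $L$.

**Proof:** Scale so that $\lambda=1$. Put $q_0=\sqrt{2\log(4/\varepsilon)}$ and $K=\lceil\log_2(q_0^2/\varepsilon)\rceil$. Since $1-F(q_0)\le e^{-q_0^2/2}=\varepsilon/4$, we have $\psi(2^K,1)\le-1+\varepsilon/2$. The function $C$ is nondecreasing and $\psi\ge-1$. Hence
$$H(2^K,1)\le H(t,1)+\varepsilon/2\quad\text{for all }t\ge2^K.$$
So we lose at most $\varepsilon/2$ by considering only $P^0,\dots,P^K$.

Put $A=K+2$, $\eta=\varepsilon/6$ and $N=\lceil\sqrt{A/\eta}\,\rceil$. In each subproblem, take the window $[0,1]$ and estimate $h$ within $\eta$ at the test points. By (3.3) and Lemma 3, this takes
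$$\tilde O(m+N(A/\eta)^2)=\tilde O(m+\varepsilon^{-5/2})$$
time. By Lemma 2, the test point $y$ with the least estimate has $h(y)\le\min h+3\eta$. Since $h=cH$ with $c\ge1$, the error in $H$ is at most $3\eta=\varepsilon/2$. By Property 1, the best of the $K+1$ trees $T_y$ is within $\varepsilon$ of the optimum. □

**Remark 1.** The results carry over to a prescribed probability level, that is, to minimizing $E(X)+qD(X)$ for a given $q\in[\bar q,2\bar q]$ with $\bar q>0$. Scale the $\sigma_j$ so that $q\in[1,2]$, and replace $\psi$ by $q^2/(4t)$. The optimal $t=q/(2D(X^*))$ lies between $1/(2\sqrt n\,\sigma_{\max})$ and $1/\sigma_{\min}$. This range is covered by $O(L')$ intervals $[c,2c]$, where $L'=\log(2n\sigma_{\max}/\sigma_{\min})$.

On each interval $p=q^2/(4(1+x))$, which satisfies (3.1) with $A=2$ and with $q$ in place of $\lambda$. So Theorem 1 and Corollary 1 hold with $q$ for $\lambda$ and $L'$ for $L$.

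In the interval containing the optimal $t$, the single round of Theorem 2 has error at most $3\eta/c\le12\eta\,qD(X^*)$. For nonnegative means, $\eta=\varepsilon/12$ therefore gives a $(1+\varepsilon)$-approximation for every $q$, with high probability, in $\tilde O(m+\varepsilon^{-5/2})$ time. The hidden factor here includes $L'$.

## 5. Conclusion

For most values of $\lambda$, the chance constrained spanning tree problem can be solved exactly in the time of one minimum spanning tree computation, up to factors polynomial in $\log m$ and $L$. Two facts make this possible. Variation of $\lambda$ alone separates the optimum from its competitors, and the parametric tree cost can be estimated at many points far faster than the trees can be computed.

We have not obtained a nearly linear exact algorithm for every $\lambda$. On the exceptional set many trees may be almost tied, and our estimates cannot separate them. It also remains open whether the dependence on $L$ can be removed from Theorem 1, and how far the exponents $25/2$ and $5/2$ can be lowered.

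## References

[1] Agarwal, P. K., Eppstein, D., Guibas, L. J. and Henzinger, M. R.: Parametric and Kinetic Minimum Spanning Trees. *Proc. 39th IEEE Symposium on Foundations of Computer Science*, (1998), 596–605.

[2] Bachtler, O., Fritz, F. and Ruzika, S.: An Adjacency-Based Algorithm for Computing All Extreme-Supported Non-Dominated Points of a Bi-Objective Combinatorial Optimisation Problem. arXiv:2601.19615, (2026).

[3] Berenbrink, P., Krayenhoff, B. and Mallmann-Trenn, F.: Estimating the Number of Connected Components in Sublinear Time. *Information Processing Letters*, Vol.114, (2014), 639–642.

[4] Chazelle, B., Rubinfeld, R. and Trevisan, L.: Approximating the Minimum Spanning Tree Weight in Sublinear Time. *SIAM Journal on Computing*, Vol.34, (2005), 1370–1379.

[5] Dey, T. K.: Improved Bounds for Planar k-Sets and Related Problems. *Discrete & Computational Geometry*, Vol.19, (1998), 373–382.

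[6] Eppstein, D.: Offline Algorithms for Dynamic Minimum Spanning Tree Problems. *Journal of Algorithms*, Vol.17, (1994), 237–250.

[7] Eppstein, D.: A Stronger Lower Bound on Parametric Minimum Spanning Trees. arXiv:2105.05371, (2021).

[8] Fernández-Baca, D., Slutzki, G. and Eppstein, D.: Using Sparsification for Parametric Minimum Spanning Tree Problems. *Nordic Journal of Computing*, Vol.3, (1996), 352–366.

[9] Hoeffding, W.: Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, Vol.58, (1963), 13–30.

[10] Holm, J., de Lichtenberg, K. and Thorup, M.: Poly-Logarithmic Deterministic Fully-Dynamic Algorithms for Connectivity, Minimum Spanning Tree, 2-Edge, and Biconnectivity. *Journal of the ACM*, Vol.48, (2001), 723–760.

[11] Ishii, H., Shiode, S. and Nishida, T.: Chance Constrained Spanning Tree Problem. *Journal of the Operations Research Society of Japan*, Vol.24, No.2, (1981).

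[12] Kelner, J. A. and Nikolova, E.: On the Hardness and Smoothed Complexity of Quasi-Concave Minimization. *Proc. 48th IEEE Symposium on Foundations of Computer Science*, (2007).

[13] Lim, S., Sommer, C., Nikolova, E. and Rus, D.: Practical Route Planning Under Delay Uncertainty: Stochastic Shortest Path Queries. *Robotics: Science and Systems VIII*, (2012).

[14] Nemesch, L., Ruzika, S., Thielen, C. and Wittmann, A.: A Survey of Exact and Approximation Algorithms for Linear-Parametric Optimization Problems. arXiv:2501.11544, (2025).

[15] Nikolova, E.: Approximation Algorithms for Reliable Stochastic Combinatorial Optimization. *Proc. APPROX*, (2010).

[16] Nikolova, E., Kelner, J. A., Brand, M. and Mitzenmacher, M.: Stochastic Shortest Paths via Quasi-Convex Maximization. *Proc. 14th European Symposium on Algorithms*, (2006).

[17] Rote, G.: The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions. *Computing*, Vol.48, (1992), 337–361.

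[18] Stein, E. M.: *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

## Appendix. Proof of Property 2

The function minimized in the definition of $\psi$ is strictly convex for $q\ge0$. Its minimizer is determined by
$$q=2\lambda t\,\varphi(q),\qquad\text{that is,}\qquad q^2e^{q^2}=2\lambda^2t^2/\pi .\tag{A1}$$
The derivative of $q/(2\varphi(q))$ is $(1+q^2)/(2\varphi(q))>0$. So $q$ is a smooth increasing function of $\lambda t$, including at $t=0$. Moreover
$$\psi=\lambda q\varphi(q)/2-\lambda F(q).$$
Writing $\varphi=\varphi(q)$ and differentiating, we get
$$\psi_t=-\lambda^2\varphi^2,\qquad\psi_{tt}=\frac{4\lambda^3q\varphi^3}{1+q^2},\qquad\psi_{t\lambda}=-\frac{2\lambda\varphi^2}{1+q^2}.\tag{A2}$$
In particular, $p$ and $p_x$ can be evaluated in constant time.

For $k=0$ we have $\lambda t\le2$. Then (A1) gives $q\le1$, so $0.24\le\varphi\le0.4$. Now (A2) gives
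$$-0.64\le p_x\le0,\qquad 0\le p_{xx}\le1.03,\qquad p_{x\lambda}\le-0.05 .$$

For $k\ge1$, substituting $\lambda\varphi=q/(2t)$ in (A2) gives
$$p_x=-\Big(\frac ct\Big)^2\frac{q^2}4,\qquad p_{xx}=\Big(\frac ct\Big)^3\frac{q^4}{2(1+q^2)},\qquad p_{x\lambda}=-\Big(\frac ct\Big)^2\frac{q^2}{2\lambda(1+q^2)} .$$
Here $1/2\le c/t\le1$. Since $1\le\lambda t\le2^{k+1}$, (A1) gives $q\ge1/2$ and $q^2\le2k+2$. Therefore
$$-(k+1)\le p_x\le0,\qquad 0\le p_{xx}\le k+1,\qquad p_{x\lambda}\le-\frac14\cdot\frac14\cdot\frac15=-\frac1{80}.\qquad\square$$
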